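# Predictively Oriented Posteriors in Correct Models: Failure of the Bernstein–von Mises Theorem and a Repair through the Jensen Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictively oriented posteriors are distributions over parameters that are trained to make their mixture predict well. They are meant to stay spread out when the model is wrong and to concentrate like a Bayesian posterior when it is right. In this paper, we determine their contraction rate and limiting shape in correct, strongly identifiable models, for the log-loss and for kernel losses. At the standard regularisation, the posterior is asymptotically Gaussian, but its width is $N^{-1/4}$ and its covariance remains random. No regularisation schedule yields a Bernstein–von Mises theorem. The cause is the absence of the Jensen gap that makes averaged losses collapse to point masses. For the log-loss, putting back a fraction $w_N$ of this gap gives Bayesian behaviour in correct models and optimal prediction in wrong ones, exactly when $N^{-1/2}\ll w_N\ll 1$.

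## 1 Introduction

A distribution over the parameters of a model is the most common representation of epistemic uncertainty. For the Bayesian posterior, this representation is backed by the Bernstein–von Mises theorem. In a correct regular model, the posterior is asymptotically Gaussian with width $N^{-1/2}$, matching the actual estimation error (van der Vaart, 1998). In a wrong model, however, it typically still concentrates on a single parameter (Miller, 2021), even if a mixture would predict much better.

A popular remedy is to score the mixture itself, instead of averaging the scores of its components. This has been proposed under several names (Sheth and Khardon, 2020; Masegosa, 2020; Morningstar et al., 2022; Lai and Yao, 2024; Shen et al., 2025). Following McLatchie et al. (2025), we call the result a *predictively oriented* (PrO) posterior. Its appeal is adaptivity: it should concentrate in a correct model, so that remaining spread can be read as a sign of misspecification.

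Existing theory supports this picture through upper bounds. McLatchie et al. (2025) bound the excess risk of the predictive distribution. McLatchie et al. (2026) transfer predictive rates to finite-particle posteriors, under a continuity assumption on the mixing map. To our knowledge, the basic questions about the posterior itself have remained open. How wide is it in a correct model, what shape does it have, and can it be tuned to report the same uncertainty as Bayes?

We approach these questions with an idea of Bengs et al. (2022). In their critique of evidential classifiers, they compare a second-order prediction with the Dirac measure obtained by collapsing it. Under an averaged convex loss, collapsing saves a Jensen gap, so the reported uncertainty is decided by the contest between this gap and the regulariser. A PrO posterior is what remains when the gap is deleted from the objective. The same comparison then shows what takes its place.

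In this paper, we settle the three questions. After explaining the mechanism (Section 3), we derive the limiting shape, rule out a Bernstein–von Mises theorem for every regularisation schedule, and determine how much of the gap must be restored (Section 4). Two cases are solved in closed form (Section 5). All proofs are in the appendix.

## 2 Setting and Notation

Let $\Theta\subset\mathbb R^d$ be compact and convex with non-empty interior. The model $\{P_\theta\}$ has positive densities $p_\theta$ that are continuous in $\theta$. In the terminology of Bengs et al. (2022), $P_\theta$ is a *level-1* prediction and a distribution $Q$ on $\Theta$ is a *level-2* prediction. We write $Qu=\int u\,dQ$ and $P_Q=\int P_\theta\,dQ(\theta)$. The prior $Q_0$ has a continuous positive density $q_0$.

The data $y^{(1)},\dots,y^{(N)}$ are i.i.d., and $\mathbb E_N$ is their empirical average. Unless stated otherwise, they come from $P_{\theta^*}$ for an interior point $\theta^*$. We choose coordinates with $\theta^*=0$.

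### 2.1 Level-1 Losses

We treat two kinds of losses. Each comes with a Hilbert space $\mathcal H$ of functions of $y$ and with elements $\mu_\theta\in\mathcal H$.

- **Log-loss:** $L_1(P,y)=-\log p(y)$. Here $\mathcal H=L^2(P_0)$ and $\mu_\theta=p_\theta/p_0-1$.
- **Kernel loss:** $L_1(P,y)=\frac12\|k_P-k(\cdot,y)\|^2$. Here $k$ is a bounded measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$, $k_P=\int k(\cdot,y)\,dP(y)$, and $\mu_\theta=k_{P_\theta}-k_{P_0}$.

In both cases, $\langle\mu_\theta,T\rangle=\mathbb E_\theta T-\mathbb E_0T$ for $T\in\mathcal H$. We put
$$\mu_Q=\int\mu_\theta\,dQ(\theta),\qquad Z_N(\theta)=\sqrt N\,(\mathbb E_N-\mathbb E_0)\,\mu_\theta .$$

### 2.2 Regularity Conditions

- **(C1)** The ratio $r_\theta=p_\theta/p_0$ is three times continuously differentiable in $\theta$. A function $B(y)$ with $\mathbb E_0B^4<\infty$ bounds $r_\theta$, $1/r_\theta$, and the derivatives of $r_\theta$ up to order three.
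- **(C2)** The matrix $J=(\langle\partial_i\mu_0,\partial_j\mu_0\rangle)_{ij}$ is positive definite.
- **(C3)** Some $T\in\mathcal H$ satisfies $u_0(\theta):=\mathbb E_\theta T-\mathbb E_0T\ge|\theta|^2$ on $\Theta$.

For the log-loss, $J$ is the Fisher information. Condition (C3) says that the spread of $Q$ around the truth is visible in $P_Q$. The function $T$ plays the role of a dual certificate in sparse deconvolution (Duval and Peyré, 2015).

### 2.3 Special Cases

For the log-loss, the conditions hold in the following models, with $\Theta$ inside the interior of the parameter range.

| Model | $T$ |
|---|---|
| Gaussian location $\mathcal N(\theta,I)$ | $\lvert y-\theta^*\rvert^2$ |
| Poisson with mean $\theta$ | $(y-\theta^*)^2-y$ |
| Two tosses of a coin with bias $\theta$ | $(y_1-\theta^*)(y_2-\theta^*)$ |
| Gaussian linear regression, bounded covariates with $\mathbb E\,xx^\top\succ0$ | a multiple of $(y-x^\top\theta^*)^2$ |

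For the Gaussian location model with a Gaussian kernel, one can take a multiple of $-k(\cdot,\theta^*)$.

Condition (C3) fails for a single coin toss, where $P_Q$ depends only on the mean of $Q$. This lack of identifiability is known (Jürgens et al., 2024). Our interest is in the favourable situation where it does not occur.

## 3 Level-2 Learning with and without the Jensen Gap

Let $G_N(Q)=\mathbb E_NL_1(P_Q,\cdot)$ and $R_N(\theta)=G_N(\delta_\theta)$. Both losses are convex in $P$, so
$$\operatorname{Gap}_N(Q):=QR_N-G_N(Q)\ge0 .$$

### 3.1 Averaged Losses

Minimising $QR_N+\lambda\,d_{KL}(Q,Q_0)$ gives the Gibbs posterior (Bissiri et al., 2016). For the log-loss and $\lambda=1/N$, this is the Bayesian posterior $\Pi_N$. Without the regulariser, a Dirac measure is optimal, which is the collapse analysed by Bengs et al. (2022).

### 3.2 Losses of Mixtures

The PrO posterior with regularisation parameter $\lambda>0$ is
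$$Q_{N,\lambda}=\operatorname*{argmin}_Q\;G_N(Q)+\lambda\,d_{KL}(Q,Q_0). \tag{1}$$
For a schedule $\lambda_N$, we write $Q_N=Q_{N,\lambda_N}$. The minimiser exists and is unique, since the objective is strictly convex and lower semicontinuous on a weakly compact set.

The derivative of $G_N$ at $Q$ towards $Q'$ is $(Q'-Q)\,g_N(\cdot\,;Q)$, where
$$g_N(\theta;Q)=\begin{cases}-\mathbb E_N\big[\mu_\theta/(1+\mu_Q)\big]&\text{(log-loss)},\\[2pt] \langle\mu_\theta,\mu_Q\rangle-N^{-1/2}Z_N(\theta)&\text{(kernel loss)}.\end{cases}$$
By convexity of $d_{KL}$, the measure $Q_N$ also minimises the linearised objective $Q\,g_N(\cdot\,;Q_N)+\lambda_Nd_{KL}(Q,Q_0)$. This gives the familiar self-consistency equation (cf. Shen et al., 2025)
$$dQ_N\propto\exp\big(-g_N(\theta;Q_N)/\lambda_N\big)\,dQ_0. \tag{2}$$

### 3.3 Discussion

The following calculation is only a guide to the results. Compare $\delta_0$ with a Gaussian $Q$ of small covariance $\Sigma$. The regulariser contributes about $-\frac\lambda2\log\det\Sigma$. The averaged loss charges a Jensen gap of about $\frac12\operatorname{tr}(J\Sigma)$. Balancing the two gives $\Sigma=\lambda J^{-1}$, the Bayesian answer.

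Once the gap is deleted, the charge becomes
$$\tfrac18\Big\|\sum_{i,j}\Sigma_{ij}\,\partial_i\partial_j\mu_0\Big\|^2-\tfrac12N^{-1/2}\operatorname{tr}\big(\Sigma\,\nabla^2Z_N(0)\big).$$
The deterministic part is now quadratic in $\Sigma$, and the linear part is pure noise. For the log-loss, it is the score statistic for overdispersion (Chesher, 1984). A large $\lambda$ should therefore give $\Sigma\asymp\sqrt\lambda$, while a small $\lambda$ hands control to the noise.

This calculation misses one effect. Masses of order $\|\Sigma\|$ far from the truth change $P_Q$ as much as the central spread does, and so they influence $\Sigma$. The formal results account for them.

## 4 Formal Results

We first state what one would like a predictive learner to achieve under the log-loss.

**Definition 1.** A sequence of level-2 predictions $Q_N$ is *adaptive* if the following hold.

- **(A1)** In a correct model satisfying (C1)–(C3), $d_{TV}(Q_N,\Pi_N)\to0$ in probability.
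- **(A2)** If the data come from any $P$ with $\mathbb E_P\sup_\theta|\log p_\theta|<\infty$, then $\mathbb E_PL_1(P_{Q_N},\cdot)\to\min_Q\mathbb E_PL_1(P_Q,\cdot)$ in probability.

Thus, (A1) asks for Bayesian uncertainty when the model is right, and (A2) asks for the best mixture whether or not it is right.

**The limiting shape.** Let $\mathcal U$ be the space of $C^2$ functions on $\Theta$ with $u(0)=0$, normed by $\|u\|=\sup|\nabla u|+\sup\|\nabla^2u\|$. Let $\mathcal C\subset\mathcal U$ be the cone of non-negative functions. Let $\mathcal K$ be the cone of continuous linear functionals on $\mathcal U$ that are non-negative on $\mathcal C$.

Every $Q$ belongs to $\mathcal K$ by integration, and $\delta_0$ is the zero functional. Elements of $\mathcal K$ therefore describe deviations from the Dirac measure. For a continuous linear functional $\Lambda$, define $\Lambda\mu\in\mathcal H$ by $\langle\Lambda\mu,\phi\rangle=\Lambda\langle\mu_\cdot,\phi\rangle$.

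Given $z\in\mathcal U$ and $a\in[0,1]$, put $b=(1-a)^2$. The *limit problem* is to find $\Lambda\in\mathcal K$ and $\psi\in\mathcal C$ with
$$\psi=\langle\mu_\cdot,\Lambda\mu\rangle-az,\qquad \psi\in\operatorname*{argmin}_{u\in\mathcal C}\Big\{\Lambda u-\frac b2\log\det\nabla^2u(0)\Big\}. \tag{3}$$
The determinant term is omitted if $b=0$.

Under (C1), $Z_N$ converges in distribution in $\mathcal U$ to a centred Gaussian process $Z$ (Appendix B). The relevant scales are
$$\varepsilon_N=\sqrt{\lambda_N}+N^{-1/2},\qquad \tau_N=\varepsilon_N/\lambda_N,\qquad a_N=N^{-1/2}/\varepsilon_N .$$
The following theorem is proved in Appendix C.

**Theorem 1.** *Assume (C1)–(C3), and let $\lambda_N\to0$ be deterministic with $a_N\to a$. Almost surely, (3) with $z=Z$ has a solution, and $\psi$ is unique. Put $M=\nabla^2\psi(0)$ and $M_N=\nabla^2g_N(0;Q_N)/\varepsilon_N$.*

*(a) The quantities $\|\mu_{Q_N}\|$, $|Q_N\theta|$ and $Q_N|\theta|^2$ are $O_P(\varepsilon_N)$.*

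*(b) $M_N\to M$ in distribution. For every $\delta>0$, in probability,*
$$\mathbf 1\{M_N\succeq\delta I\}\;\inf_m\,d_{TV}\Big(Q_N,\ \mathcal N\big(m,(\tau_NM_N)^{-1}\big)\Big)\to0 .$$

*(c) If $a<1$, then $M\succ0$ almost surely, and (b) holds without the indicator and with $m=\theta^*$.*

*(d) If $a=0$, then $M$ is deterministic. If $a>0$, then $\mathbb P(M\succeq tI)>0$ for every $t$, so $M$ is not deterministic.*

The main regimes are as follows.

| Regularisation | Covariance of the Gaussian approximation |
|---|---|
| $N\lambda_N\to\infty$ | $\sqrt{\lambda_N}\,M^{-1}$, deterministic |
| $\lambda_N=1/N$ | $\frac12N^{-1/2}M^{-1}$, random |
| $N\lambda_N\to0$ | $\lambda_N\sqrt N\,M^{-1}$ on $\{M\succ0\}$, random |

In the first two regimes, a credible ball around the posterior mean has radius of order $\sqrt{\varepsilon_N}$, while the mean is within $O_P(\varepsilon_N)$ of the truth. Its coverage therefore tends to one at every nominal level.

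**Tuning the regularisation parameter.** One might hope to remove the excess width by decreasing $\lambda$. The next theorem, proved in Appendix D, rules this out.

**Theorem 2.** *Assume (C1)–(C3).*

*(a) There is $c>0$ such that*
$$\liminf_{N\to\infty}\ \mathbb P\Big(\inf_{\lambda>0}\operatorname{tr}\operatorname{Cov}(Q_{N,\lambda})\ge cN^{-1/2}\Big)>0 .$$

*(b) There are no deterministic schedule $\lambda_N>0$ and fixed matrix $V\succ0$ for which $\inf_m d_{TV}(Q_N,\mathcal N(m,V/N))\to0$ in probability. In particular, the PrO posterior for the log-loss violates (A1) for every such schedule.*

Part (a) covers all data-dependent choices of $\lambda$. Together with Theorem 1(a), it shows that the best attainable root mean square contraction rate is exactly $N^{-1/4}$.

**Restoring part of the gap.** For the log-loss and a weight $w_N>0$, consider
$$\widetilde Q_N=\operatorname*{argmin}_Q\;(1+w_N)\,G_N(Q)+w_N\operatorname{Gap}_N(Q)+\frac{w_N}N\,d_{KL}(Q,Q_0). \tag{4}$$
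The objective equals $G_N(Q)+w_NQR_N+(w_N/N)\,d_{KL}(Q,Q_0)$. Hence (4) is problem (1) with $\lambda_N=w_N/N$ and with $\Pi_N$ in place of the prior. The proof of the next theorem is in Appendix E.

**Theorem 3.** *Let $w_N$ be deterministic and bounded.*

*(a) In every model satisfying (C1)–(C3), $\widetilde Q_N$ satisfies (A1) if and only if $\sqrt N\,w_N\to\infty$.*

*(b) If $w_N\to0$, then $\widetilde Q_N$ satisfies (A2). Otherwise, (A2) already fails for the Gaussian location model.*

*Consequently, (4) is adaptive for all models exactly when $N^{-1/2}\ll w_N\ll1$.*

**Discussion.** The restored gap must dominate the overdispersion noise, which has order $N^{-1/2}$. It must also be negligible against the gain from mixing in a wrong model, which has order one.

Interpolating between the two losses is not new. It appears in ensemble training (Webb et al., 2020; Abe et al., 2024) and, in another form, in Morningstar et al. (2022). What Theorem 3 adds is the agreement with Bayes and the exact range of weights.

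Likewise, the rate $N^{-1/4}$ is known for overfitted finite mixtures (Chen, 1995), and Gaussian limits over cones are known for the unpenalised mixture likelihood (Azaïs et al., 2009). These results concern estimators and tests without an entropy term. In (3), that term survives as the log-determinant, which determines the shape of the posterior.

## 5 Examples

We solve (3) for the log-loss in two cases.

**Gaussian location.** Let $P_\theta=\mathcal N(\theta,I)$, with $\lambda_N\to0$ and $N\lambda_N\to\infty$, so that $a=0$. Take $\Lambda u=\frac12\operatorname{tr}\nabla^2u(0)$. Then $\Lambda\mu=(|y|^2-d)/2$ and $\psi=|\theta|^2/2$. Since $\operatorname{tr}A-\log\det A$ is minimal at $A=I$, this solves (3). Hence
$$Q_N\approx\mathcal N\big(\theta^*,\sqrt{\lambda_N}\,I\big),$$
whereas the Gibbs posterior has asymptotic covariance $\lambda_NI$.

**Two tosses per coin.** Put $h=\theta-\theta^*$, $v=\theta^*(1-\theta^*)$ and $e_i=(y_i-\theta^*)/\sqrt v$. Then
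$$\mu_\theta=h\,(e_1+e_2)/\sqrt v+h^2e_1e_2/v .$$
The two terms are orthogonal, and the coefficient of $h^2$ in $Z$ is $\zeta/v$ with $\zeta$ standard normal. The first equation in (3) and $\psi\ge0$ give $\psi=Mh^2/2$, where $M/2=\Lambda(h^2)/v^2-a\zeta/v$. Minimality along multiples of $\psi$ gives $M\,\Lambda(h^2)=b$. Both factors are non-negative, so
$$M=\big(\sqrt{a^2\zeta^2+2b}-a\zeta\big)/v .$$

For $\lambda_N=1/N$, the Gaussian approximation has variance
$$\frac{v\,\big(\zeta+\sqrt{\zeta^2+2}\big)}{2\sqrt N},\qquad\text{compared with }\frac v{2N}\text{ for Bayes.}$$
In these formulas, the median ratio of the standard deviations is $(2N)^{1/4}$, about 12 at $N=10^4$. For $a=1$, we have $M=0$ with probability $1/2$. This is why Theorem 1(b) carries an indicator.

## 6 Conclusion

The Jensen gap is what drives averaged losses towards Dirac measures. It is also what gives the Bayesian posterior its correct width. Predictively oriented posteriors remove the gap, and their spread in a correct model is then set by the regulariser and by sampling noise. No regularisation schedule restores the Bernstein–von Mises theorem, but a vanishing fraction of the gap does so while preserving predictive optimality.

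Our results assume a compact, finite-dimensional parameter space and (C3). For $N\lambda_N\to0$, they describe the shape only where $M$ is non-singular, which suffices for Theorem 2. The repair is proved for the log-loss, and its guarantee is pointwise in the data distribution. Its behaviour under misspecification that shrinks with $N$ remains to be determined.

## A List of Symbols

| Symbol | Meaning |
|---|---|
| $G_N$, $R_N$ | empirical loss of a mixture and of a single parameter |
| $G$, $R$ | their expectations |
| $g_N$ | first variation of $G_N$ |
| $u_0$ | the function in (C3), an element of $\mathcal C$ |
| $\Lambda\theta$ | $\Lambda$ applied to the coordinate functions |
| $\Vert\Lambda\Vert$, $\Vert Q\Vert$ | norm as a functional on $\mathcal U$ |
| $M_u$ | $\nabla^2u(0)$ |
| $b_N$ | $(1-a_N)^2=1/(\tau_N\varepsilon_N)$ |
| $c$, $C$ | positive constants that may change from line to line |

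In a correct model, we subtract $L_1(P_0,y)$ from the loss, so that $G_N(\delta_0)=R_N(0)=0$. This changes no minimiser.

## B Auxiliary Results

By (C1) and dominated convergence, $\theta\mapsto\mu_\theta$ is a $C^2$ map into $\mathcal H$. Hence $\|\langle\mu_\cdot,\phi\rangle\|\le C\|\phi\|$ and $\|\Lambda\mu\|\le C\|\Lambda\|$. On $\mathcal K$, the converse holds as well.

**Lemma 1.** *For $\Lambda\in\mathcal K$ and $u\in\mathcal U$,*
$$|\Lambda u-\nabla u(0)\cdot\Lambda\theta|\le\|u\|\,\Lambda u_0. \tag{5}$$
*Moreover, $\|\Lambda\|\le C\|\Lambda\mu\|$.*

*Proof.* By Taylor's theorem and (C3), both functions $\|u\|u_0\pm(u-\nabla u(0)\cdot\theta)$ lie in $\mathcal C$. This gives (5).

Next, $\Lambda u_0=\langle\Lambda\mu,T\rangle\le C\|\Lambda\mu\|$. Applying (5) to $u=\langle\mu_\cdot,\partial_i\mu_0\rangle$ for each $i$ gives $|J\Lambda\theta|\le C\|\Lambda\mu\|$. By (C2), $|\Lambda\theta|\le C\|\Lambda\mu\|$. Inserting both bounds into (5) finishes the proof. ∎

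**Lemma 2.** *$Z_N$ converges in distribution in $\mathcal U$ to a centred Gaussian element $Z$. For every real $t$, $\mathbb P(\|Z-tu_0\|<1)>0$.*

*Proof.* The functions $\mu_\theta(y)$ and their first two derivatives are Lipschitz in $\theta$, with square-integrable Lipschitz constants. Such classes are Donsker (van der Vaart, 1998, Example 19.7), which proves the convergence.

The support of a centred Gaussian measure on a separable Banach space is the intersection of the kernels of the continuous linear functionals with variance zero (Bogachev, 1998, Section 3.6). The variance of $\Lambda Z$ is the $P_0$-variance of the function $\Lambda\mu$. If it vanishes, then $\Lambda\mu$ is constant almost surely under $P_0$, and hence under every $P_\theta$. Then $\langle\mu_\theta,\Lambda\mu\rangle=0$ for all $\theta$. Applying $\Lambda$ gives $\Lambda\mu=0$, so $\Lambda u_0=0$. Thus $tu_0$ lies in the support. ∎

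**Lemma 3.** *There are random variables $\eta_N\to0$ and $K_N\to K<\infty$, with convergence in probability, such that for all $Q$, writing $\rho=\|\mu_Q\|$,*
$$\big|G_N(Q)-\tfrac12\rho^2+N^{-1/2}QZ_N\big|\le(\eta_N+K_N\rho)\rho^2,$$
$$\big\|g_N(\cdot\,;Q)-\langle\mu_\cdot,\mu_Q\rangle+N^{-1/2}Z_N\big\|\le(\eta_N+K_N\rho)\rho .$$

*Proof.* For kernel losses, both left-hand sides vanish. For the log-loss, Lemma 1 gives $|\mu_Q(y)|\le CB(y)\rho$, and (C1) gives $1+\mu_Q\ge1/B$. For $x>-1$,
$$\frac1{1+x}=1-x+\frac{x^2}{1+x},\qquad \Big|\log(1+x)-x+\frac{x^2}2\Big|\le|x|^3\max\Big(1,\frac1{1+x}\Big).$$
Insert $x=\mu_Q$. The leading terms give the expressions in $Z_N$, because $\mathbb E_0\mu_\theta=0$. The remainders are bounded as claimed with $K_N=C\,\mathbb E_NB^4$.

It remains to replace $\mathbb E_N$ by $\mathbb E_0$ in the quadratic terms. The uniform law of large numbers holds for dominated classes that are continuous over a compact metric index set (van der Vaart, 1998, Example 19.8). So $(\mathbb E_N-\mathbb E_0)\mu_\theta\mu_{\theta'}$ tends to zero uniformly, together with its derivatives up to order two in each argument. Integrating one or both arguments against $Q$ and using $\|Q\|\le C\rho$ gives the terms in $\eta_N$. ∎

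**Reduction to deterministic sequences.** The same law of large numbers gives $\sup_Q|G_N(Q)-G(Q)|\to0$ and, for the log-loss, $\|R_N-R\|\to0$.

By the almost sure representation theorem (van der Vaart and Wellner, 1996, Theorem 1.10.4 and Addendum 1.10.5), the samples of the different sizes can be realised on one probability space, each with its original law, so that these convergences and those of Lemmas 2 and 3 hold almost surely.

From now on we fix such a realisation, with $Z_N\to z$. Constants in $O(\cdot)$ may depend on it. The arguments also apply along subsequences, and to any numerical sequence $\lambda_N$ with the stated properties.

For the log-loss, we record that
$$\nabla R_N(0)=-N^{-1/2}\nabla Z_N(0),\qquad M_R=J,\qquad R(\theta)\ge c|\theta|^2. \tag{6}$$
The last bound follows from (C2) and compactness, because $R(\theta)=d_{KL}(P_0,P_\theta)$ is positive for $\theta\ne0$ by (C3).

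The next lemma is the comparison with a collapsed prediction. A full collapse has infinite KL cost, so we collapse only by a fixed factor.

**Lemma 4.** *Let $Q_N'$ be either $Q_N$ with $\lambda_N\to0$, or $\widetilde Q_N$ with $w_N$ bounded and $\lambda_N=w_N/N$. Then $\|Q_N'\|=O(\varepsilon_N)$.*

*Proof.* The function $G$ is weakly continuous and non-negative. By (C3), it vanishes only at $\delta_0$. Compare $Q_N'$ with $Q_0$ conditioned on a small ball around $0$. Let $N\to\infty$ and then shrink the ball, using $R\ge0$ in the second case. This gives $G(Q_N')\to0$. By compactness, $Q_N'\to\delta_0$ weakly, so $\rho_N:=\|\mu_{Q_N'}\|\to0$.

For $s\in(0,1)$, let $Q^s$ be the image of $Q_N'$ under $\theta\mapsto s\theta$. A change of variables gives
$$d_{KL}(Q^s,Q_0)\le d_{KL}(Q_N',Q_0)+d\log(1/s)+\log(\max q_0/\min q_0).$$
Also $\|Q^s\|\le s\|Q_N'\|$. By Lemma 1, a sufficiently small fixed $s$ ensures $\|\mu_{Q^s}\|\le\rho_N/2$.

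In the second case, (6) and $\|R_N-R\|\to0$ give, for large $N$,
$$c|\theta|^2\le R_N(\theta)-\nabla R_N(0)\cdot\theta\le C|\theta|^2 .$$
After decreasing $s$ so that $Cs^2\le c/2$,
$$R_N(s\theta)-R_N(\theta)\le|\nabla R_N(0)|\,|\theta|-\tfrac c2|\theta|^2\le\frac{|\nabla R_N(0)|^2}{2c}=O(1/N).$$

In both cases, optimality therefore implies $G_N(Q_N')-G_N(Q^s)\le O(\lambda_N)$. By Lemmas 1 and 3,
$$\big(\tfrac38-o(1)\big)\rho_N^2\le O(N^{-1/2})\,\rho_N+O(\lambda_N).$$
Hence $\rho_N=O(\varepsilon_N)$, and Lemma 1 applies. ∎

In the last two lemmas, $t_N\to\infty$, $v_N\to v$ in $\mathcal U$, and $d\nu_N\propto e^{-t_Nv_N}dQ_0$ are probability measures.

**Lemma 5.** *Suppose that $\nabla v(0)=0$, $M_v\succ0$ and $\nu_N\to\delta_0$ weakly. Then there are $m_N\to0$ with $\nabla v_N(m_N)=0$ for large $N$, and*
$$d_{TV}\big(\nu_N,\ \mathcal N(m_N,(t_NM_v)^{-1})\big)\to0 .$$
*If $v>0$ away from $0$, the weak convergence is automatic, and moreover $\nu_N\theta=m_N+o(t_N^{-1/2})$ and $\nu_N|\theta-m_N|^2=O(1/t_N)$.*

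*Proof.* On a small ball $U$ around $0$, we have $\nabla^2v_N\succeq cI$ for large $N$. Since $\nabla v_N(0)\to0$, the minimiser $m_N$ of $v_N$ on $U$ tends to $0$.

The function $t_N\big(v_N(m_N+h/\sqrt{t_N})-v_N(m_N)\big)$ converges pointwise to $h^\top M_vh/2$ and is at least $c|h|^2/2$ on the rescaled ball. Dominated convergence gives all claims for $\nu_N$ conditioned on $U$. The first claim follows because $\nu_N(U)\to1$. If $v>0$ away from $0$, then $\nu_N(U^c)$ is exponentially small in $t_N$, which gives the rest. ∎

**Lemma 6.** *Suppose that $e_N\to0$, $\nu_N/e_N\to\Lambda$ in the weak-star topology, and $1/(t_Ne_N)\to b\in[0,\infty)$. Then $v\in\mathcal C$, and $v$ minimises $\Lambda u-\frac b2\log\det M_u$ over $\mathcal C$. If $b>0$, then $M_v\succ0$. In all cases, $\Lambda v=bd/2$.*

*Proof.* We have $\nu_N|\theta|^2\to0$. If $v$ were negative somewhere, $\nu_N$ would give exponentially small mass to a neighbourhood of $0$. So $v\in\mathcal C$.

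Let $u\in\mathcal C$ satisfy $u\ge\delta|\theta|^2$ for some $\delta>0$. Jensen's inequality gives
$$t_N\,\nu_N(u-v_N)\ge\log\int e^{-t_Nv_N}dQ_0-\log\int e^{-t_Nu}dQ_0. \tag{7}$$
Put $A_N=q_0(0)(2\pi/t_N)^{d/2}$. By Laplace's method, the second integral is $(1+o(1))A_N(\det M_u)^{-1/2}$.

Fix $\eta\in(0,1)$. On a small ball around $0$ and for large $N$, we have $q_0\ge(1-\eta)q_0(0)$ and
$$v_N(\theta)\le\nabla v_N(0)\cdot\theta+\tfrac12\theta^\top(M_v+\eta I)\theta .$$
Pairing $\theta$ with $-\theta$ and using $\cosh\ge1$ removes the linear term. So the first integral is at least $(1-\eta-o(1))A_N\det(M_v+\eta I)^{-1/2}$.

The sequence $\nu_N/e_N$ is bounded in norm, so $\nu_Nv_N/e_N\to\Lambda v$. Dividing (7) by $t_Ne_N$ yields
$$\Lambda u-\Lambda v\ge b\log(1-\eta)+\tfrac b2\big(\log\det M_u-\log\det(M_v+\eta I)\big).$$
Let $\eta\to0$. For $b>0$, this forces $M_v\succ0$. In all cases it gives the required inequality for $u$. A general $u\in\mathcal C$ is the limit of $u+\delta|\theta|^2$ as $\delta\to0$. Finally, minimality along the multiples of $v$ gives $\Lambda v=bd/2$. ∎

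## C Proof of Theorem 1

**Uniqueness.** If $(\Lambda,\psi)$ solves (3), minimality along multiples of $\psi$ gives $\Lambda\psi=bd/2$. Applying $\Lambda$ to the first equation in (3), we obtain
$$\|\Lambda\mu\|^2=bd/2+a\,\Lambda z. \tag{8}$$
By Lemma 1, $\|\Lambda\|\le C(1+\|z\|)$.

Let $(\Lambda',\psi')$ solve (3) for $z'$. Adding the two minimality inequalities gives $(\Lambda-\Lambda')(\psi-\psi')\le0$, that is,
$$\|\Lambda\mu-\Lambda'\mu\|^2\le a\,(\Lambda-\Lambda')(z-z').$$
Hence $\Lambda\mu$ and $\psi$ are uniquely determined by $z$ and depend continuously on it.

**Part (a).** This follows from Lemma 4.

**Existence and part (b).** Put $\Lambda_N=Q_N/\varepsilon_N$ and $\psi_N=g_N(\cdot\,;Q_N)/\varepsilon_N$. By Lemmas 3 and 4,
$$\psi_N=\langle\mu_\cdot,\Lambda_N\mu\rangle-a_NZ_N+o(1)\quad\text{in }\mathcal U .$$
The space $\mathcal U$ is separable and $\Lambda_N$ is bounded. So every subsequence has a further subsequence along which $\Lambda_N$ converges weak-star to some $\Lambda\in\mathcal K$.

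Along it, $\Lambda_N\mu\to\Lambda\mu$ weakly in $\mathcal H$. Bounded weak convergence is uniform on compact sets, and the first two derivatives of $\mu_\theta$ have compact range in $\mathcal H$. Therefore
$$\psi_N\to\psi:=\langle\mu_\cdot,\Lambda\mu\rangle-az\quad\text{in }\mathcal U. \tag{9}$$

By (2), $dQ_N\propto e^{-\tau_N\psi_N}dQ_0$, where $\tau_N\ge\lambda_N^{-1/2}\to\infty$ and $1/(\tau_N\varepsilon_N)\to b$. Lemma 6 shows that $(\Lambda,\psi)$ solves (3). By uniqueness, (9) holds along the whole sequence, so $M_N\to M$.

If $M\succ0$, Lemma 5 gives the Gaussian approximation. Otherwise, the indicator in (b) is eventually zero.

**Part (c).** Here $b>0$, so $M\succ0$ by Lemma 6, and $\tau_N\asymp1/\varepsilon_N$. By Lemma 4, the variable $\sqrt{\tau_N}\,\theta$ has bounded second moment under $Q_N$, and its mean tends to zero. Its law is asymptotically $\mathcal N(\sqrt{\tau_N}\,m_N,M^{-1})$. Tightness shows that $\sqrt{\tau_N}\,m_N$ is bounded, and uniform integrability then shows that it tends to zero. So $m_N$ can be replaced by $0$.

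**Part (d).** For $a=0$, problem (3) does not involve $z$. For $a>0$, suppose that $\|z+tu_0\|<1$ with $t>0$. This event has positive probability by Lemma 2. Since $\Lambda u_0\ge0$, (8) and Lemma 1 give
$$\|\Lambda\mu\|^2\le d/2+\|\Lambda\|\le d/2+C\|\Lambda\mu\| .$$
So $\|\psi-atu_0\|\le C$, with $C$ independent of $t$ and $z$. As $M_{u_0}\succeq2I$, we get $M\succeq(2at-C)I$. Since $t$ is arbitrary, the claim follows. ∎

## D Proof of Theorem 2

By Lemma 3, $g_N(\theta;Q)$ is bounded uniformly in $N$, $\theta$ and $Q$ along our realisation. If $\lambda_N$ stays bounded away from zero along a subsequence, (2) shows that the densities of $Q_N$ are uniformly bounded along it. Then $Q_N$ can neither have vanishing variance nor be close to $\mathcal N(m,V/N)$. In both parts, we may therefore assume that $\lambda_N\to0$ and, after passing to a subsequence, that $a_N\to a$.

**Part (a).** We claim that there is a fixed $t$ such that, on the event $E=\{\|z-tu_0\|<1\}$, every solution of (3), for any $a$, has $\Lambda u_0>0$.

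Suppose that $\Lambda u_0=0$. If $a<1$, the objective in (3) tends to $-\infty$ along the multiples of $u_0$, which is impossible. If $a=1$, then (5) gives $\Lambda u=\nabla u(0)\cdot\Lambda\theta$ for all $u$. The equation $\nabla\psi(0)=0$ becomes $J\Lambda\theta=\nabla z(0)$. On $E$ we have $|\nabla z(0)|<1$, so $\|\psi+tu_0\|\le C$ with $C$ independent of $t$ and $z$. For large $t$, this contradicts $\psi\ge0$. The claim follows.

Now fix a realisation in $E$. Suppose that $\sqrt N\operatorname{tr}\operatorname{Cov}(Q_{N,\lambda_N})\to0$ along a subsequence, for some numbers $\lambda_N$. As in Appendix C, pass to a further subsequence along which $Q_N/\varepsilon_N$ converges to a solution $\Lambda$ of (3). Using $u_0\le C|\theta|^2$ and Lemma 4,
$$\operatorname{tr}\operatorname{Cov}(Q_N)=Q_N|\theta|^2-|Q_N\theta|^2\ge\big(c\,\Lambda u_0-o(1)\big)\,\varepsilon_N .$$
This is a contradiction, because $\varepsilon_N\ge N^{-1/2}$.

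Hence $\liminf_N\sqrt N\inf_\lambda\operatorname{tr}\operatorname{Cov}(Q_{N,\lambda})>0$ on $E$. Since $\mathbb P(E)>0$ by Lemma 2, Fatou's lemma gives (a).

**Part (b).** Suppose that the convergence holds. Pass to a subsequence along which it holds almost surely. On $\{M\succ0\}$, Theorem 1(b) provides a second Gaussian approximation. Two Gaussian sequences can merge in total variation only if the ratio of their covariance matrices tends to the identity. Hence $(\tau_N/N)M\to V^{-1}$ on this event, which has positive probability.

If $a<1$, this is impossible, because $\tau_N=1/(b_N\varepsilon_N)=O(\sqrt N)$. If $a=1$, it forces $M$ to be constant on $\{M\succ0\}$, because $\tau_N/N$ is deterministic. This contradicts Theorem 1(d).

Finally, Lemma 5 with $v_N=R_N$ and $t_N=N$ shows that $\Pi_N$ is asymptotically Gaussian with covariance $J^{-1}/N$. So (A1) fails. ∎

## E Proof of Theorem 3

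For part (a), write $\tilde g_N=g_N(\cdot\,;\widetilde Q_N)$. The argument for (2) gives
$$d\widetilde Q_N\propto\exp\big(-N(R_N+\tilde g_N/w_N)\big)\,dQ_0. \tag{10}$$
Since $w_N$ is bounded, $\varepsilon_N\asymp N^{-1/2}$. By Lemmas 3 and 4,
$$\|\widetilde Q_N\|=O(N^{-1/2}),\qquad\|\tilde g_N\|=O(N^{-1/2}). \tag{11}$$

**Sufficiency in (a).** Let $\sqrt N\,w_N\to\infty$. Then $v_N=R_N+\tilde g_N/w_N\to R$ in $\mathcal U$. By (6) and Lemma 5, $\widetilde Q_N$ is asymptotically $\mathcal N(m_N,J^{-1}/N)$ in total variation, with
$$\widetilde Q_N\theta=m_N+o(N^{-1/2}),\qquad \widetilde Q_N|\theta-m_N|^2=O(1/N).$$
By (11), $m_N=O(N^{-1/2})$, so $\widetilde Q_N|\theta|^2=O(1/N)$. Taylor's theorem in $\mathcal H$ gives $\mu_{\widetilde Q_N}=m_N\cdot\nabla\mu_0+o(N^{-1/2})$.

Lemma 3 with (11), and (6), now show that both $\nabla\tilde g_N(m_N)$ and $\nabla R_N(m_N)$ equal
$$Jm_N-N^{-1/2}\nabla Z_N(0)+o(N^{-1/2}).$$
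The equation $\nabla v_N(m_N)=0$ says that a convex combination of these two vectors vanishes. Therefore
$$m_N=N^{-1/2}J^{-1}\nabla Z_N(0)+o(N^{-1/2}).$$
Lemma 5 with $v_N=R_N$, together with (6), gives the same covariance and the same expansion of the centre for $\Pi_N$. Hence $d_{TV}(\widetilde Q_N,\Pi_N)\to0$.

**Necessity in (a).** Suppose that $\kappa_N:=\sqrt N\,w_N\to\kappa\in[0,\infty)$ along a subsequence. Write (10) as $d\widetilde Q_N\propto e^{-t_Nv_N}dQ_0$, with
$$t_N=N/\kappa_N,\qquad v_N=\kappa_NR_N+\sqrt N\,\tilde g_N .$$
As for (9), every subsequence has a further subsequence along which $\sqrt N\,\widetilde Q_N\to\Lambda\in\mathcal K$ weak-star and
$$v_N\to v=\kappa R+\langle\mu_\cdot,\Lambda\mu\rangle-z .$$
Lemma 6 applies with $e_N=N^{-1/2}$ and $b=0$. It gives $v\in\mathcal C$ and $\Lambda v=0$, that is, $\|\Lambda\mu\|^2=\Lambda z-\kappa\Lambda R$.

Consider the event $\|z+tu_0\|<1$ with $t>0$. Since $\Lambda u_0\ge0$ and $\Lambda R\ge0$, we get $\|\Lambda\mu\|^2\le\|\Lambda\|\le C\|\Lambda\mu\|$. Hence $M_v\succeq(2t-C)I$, with $C$ independent of $t$ and $z$. Fix $t$ so large that $M_v\succeq2(\kappa+1)J$.

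By Lemma 5, $\widetilde Q_N$ is then asymptotically Gaussian with precision $t_NM_v\succeq2NJ$, while $\Pi_N$ is asymptotically Gaussian with precision $NJ$. Their distance stays bounded away from zero. The event has positive probability by Lemma 2, so (A1) fails.

**Part (b).** We return to the original i.i.d. sequence, now drawn from $P$. Put $G(Q)=\mathbb E_P[-\log p_Q]$ and $R(\theta)=G(\delta_\theta)$.

The map $Q\mapsto\log p_Q(y)$ is weakly continuous and dominated by $\sup_\theta|\log p_\theta(y)|$. So $G$ is continuous, and $G_N\to G$ uniformly, almost surely. Measures with finite KL divergence from $Q_0$ are weakly dense. Comparing $\widetilde Q_N$ with them shows that, along any subsequence with $w_N\to w$, every weak limit point of $\widetilde Q_N$ minimises
$$G(Q)+w\,QR. \tag{12}$$
If $w_N\to0$, compactness gives (A2).

Otherwise, take a subsequence with $w>0$. Let $P_\theta=\mathcal N(\theta,1)$ on $\Theta=[-1,1]$, and let $P=P_{Q^*}$ for a non-degenerate $Q^*$ with mean zero. Gaussian mixtures are identifiable, so $Q^*$ is the only minimiser of $G$.

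Along the path $(1-s)Q^*+s\delta_0$, the derivative of $G$ at $s=0$ is $-\int(p_0-p_{Q^*})\,dy=0$. The derivative of $QR$ is $-\frac12Q^*\theta^2<0$. So $Q^*$ does not minimise (12) and cannot be a limit point along this subsequence. Hence (A2) fails. ∎
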